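# Tails of VASS MDPs: Exact Degrees at High Confidence and Decidability of Polynomial Moments

Claude

*Autonomous unpublished manuscript*

**Abstract.** A VASS MDP is a finite Markov decision process whose transitions add integer vectors to a tuple of counters. A run terminates when a counter becomes negative. We study the tail of the running time under demonic non-determinism, when all counters start at $n$. For every VASS MDP, with no assumption on its graph, exactly one of two cases holds. In the *light* case, for every $\beta>0$, the time needed to terminate with probability $1-e^{-n^\beta}$ is $\Theta(n^{k(\beta)})$, where $k$ is piecewise linear with rational coefficients. In the *heavy* case, some strategy survives $x$ steps with probability at least $x^{-O(1)}$, for every $x$ between $n$ and $2^{\Omega(n)}$. It is decidable which case holds, and $k$ is computable. The same is true for the maximal value of a counter. Consequently, it is decidable whether all moments of the running time are polynomial in $n$. The degrees can be fractional, and telling the two cases apart is at least as hard as solving simple stochastic games.

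## 1 Introduction

**Probabilistic Programs & VASS:** Vector addition systems with states (VASS) abstract programs with unbounded integer variables. Tests are replaced by non-deterministic choice, so a resource bound for the abstraction also holds for the program [15]. When the program flips coins, the abstraction is a VASS MDP [7]. The appeal of these models is that their asymptotic behaviour can often be determined exactly.

**Termination Complexity:** There are several ways to say that a probabilistic program runs in polynomial time. One can bound the expected running time, but this notion is not preserved by sequential composition. The *asymptotic estimates* of Ajdarów and Kučera [4] require instead that a bound hold with probability tending to $1$. Ajdarów [1] proves a dichotomy for these estimates and relates them to the *failure time* $f_p(n)$, the number of steps after which termination has occurred with probability at least $p$. He proposes the further study of this function as a research direction.

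In that work $p$ is fixed while $n$ grows. A routine that is called many times needs a stronger guarantee, namely a failure probability that decreases quickly with $n$. Bounds on higher moments need the same information. Both depend on the rare runs that asymptotic estimates disregard.

**Our Setting:** We analyse the failure time at confidence $p=1-e^{-n^\beta}$, for termination complexity and for counter complexity. Non-determinism is demonic, and the VASS MDP is arbitrary.

**Example 1.** Consider the following program for $j\in\{1,2\}$.

```
x := n
repeat n times
    choose m <= x^j
    repeat m times
        x := x+1 or x := x-1, by a fair coin
        if x < 0 then halt
```

Section 8 gives VASS MDP abstractions of both programs. In both, $x$ is a martingale and typically stays of order $n$, so both have polynomial asymptotic estimates. Their tails are very different. For $j=1$, the best bound on $x$ that holds with probability $1-e^{-n^\beta}$ is $\Theta(n^{1+\beta})$, and all moments are polynomial. For $j=2$, every iteration can double $x$ with constant probability, and some moment is exponential.

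**Our Contribution:** The main result (Theorem 3) says that for every VASS MDP, each of the two complexity measures falls into exactly one of the following cases.

- *Light:* for every $\beta>0$, the failure time at confidence $1-e^{-n^\beta}$ is $\Theta(n^{k(\beta)})$, for a computable piecewise linear function $k$.
- *Heavy:* the tail is bounded below by a power law, up to values exponential in $n$.

It is decidable which case holds. Three natural notions of polynomial time therefore coincide and are decidable (Corollary 4): all moments are polynomial; a polynomial bound fails only with negligible probability; and the tail beyond a polynomial bound is at most stretched exponential.

Two new phenomena appear in this regime (Theorem 5). Degrees can be fractional, for instance $8/3$. Moreover, deciding lightness is at least as hard as solving simple stochastic games, even for strongly connected VASS MDPs with polynomial asymptotic estimates. We claim no polynomial bound on the running time of our algorithm.

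The proof replaces the numbers in a multi-component, the basic object of [1], by polynomials in shift operators. We call the result a *scheme*. Conditioning on a rare event produces a scheme. Conversely, applying schemes to smooth bump functions produces a strategy. Both directions lose only constant factors, and a Gröbner basis argument shows that finitely many schemes suffice.

**Related Work:** For non-probabilistic VASS, Leroux [14] proved the gap between polynomial and exponential complexity. Zuleger [17] computed the exact degree, an integer, for strongly connected VASS. General VASS are treated in [3].

For VASS MDPs whose maximal end components form a DAG, linearity of the expected termination time is decidable [7], and so is linearity of asymptotic estimates [4]. The preprint [2] gives integer degrees for the asymptotic estimates of strongly connected VASS MDPs. The paper [1] separates estimates below every superpolynomial function from the lower estimate $2^{\sqrt n}$. The results of [1, 2, 4] concern typical runs, and do not distinguish the tails in Example 1.

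Tails of the running time have been classified for probabilistic pushdown automata [8]. For general programs, martingale methods give sufficient conditions for tail and moment bounds [9, 13].

We use several ideas from elsewhere. Strategies are obtained from occupation measures, as in constrained MDPs [6]. Rare events are handled through relative entropy [12]. Dong [11] encodes walks in $\mathbb Z^d$ by modules over Laurent polynomials to solve semigroup problems. The passage from square roots to stochastic games also underlies [5].

## 2 Preliminaries

Constants hidden in $O$, $\Omega$ and $\Theta$ may depend on the VASS MDP and on fixed exponents such as $\beta$. They do not depend on $n$ or on the strategy. A function of $n$ is *negligible* if it is $O(n^{-j})$ for every $j$.

### 2.1 VASS Markov Decision Processes

**Definition 2.** A *VASS MDP* $\mathcal A$ with $d$ counters consists of a finite set of states, each either *non-deterministic* or *probabilistic*, and a finite set of transitions $t=(p,\mathbf u_t,q)$ with $\mathbf u_t\in\mathbb Z^d$. Every state has an outgoing transition. For a probabilistic state $p$, the transitions $t\in\mathit{Out}(p)$ carry positive rational probabilities $P(t)$ that sum to $1$.

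Here $\mathit{Out}(p)$ and $\mathit{In}(p)$ are the transitions leaving and entering $p$. A *configuration* $p\mathbf v$ consists of a state and a vector $\mathbf v\in\mathbb Z^d$. It is *terminal* if some entry of $\mathbf v$ is negative. Taking $t$ adds $\mathbf u_t$ to the counters.

A *strategy* $\sigma$ resolves the choices in non-deterministic states, using the history and private randomness. We write $\mathbb P^\sigma_{p\mathbf v}$ and $\mathbb E^\sigma_{p\mathbf v}$ for the resulting probability and expectation, and $\vec n$ for the vector with all entries $n$.

### 2.2 Tails and Failure Time

The *termination complexity* $\mathcal L$ of a run is the number of steps up to its first terminal configuration. The *counter complexity* $\mathcal C[c]$ is the supremum of counter $c$ before that configuration. For $\mathcal F\in\{\mathcal L,\mathcal C[c]\}$ put

$$\mathrm{Tail}(n,x)=\sup_{q,\sigma}\ \mathbb P^\sigma_{q\vec n}[\mathcal F>x],\qquad f^{\mathcal F}_p(n)=\inf\{x\in\mathbb N:\mathrm{Tail}(n,x)\le 1-p\}.$$

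The second quantity is the failure time of [1]. The *$m$-th moment* is $\sup_{q,\sigma}\mathbb E^\sigma_{q\vec n}[\mathcal F^m]$. The measure $\mathcal F$ has a polynomial upper asymptotic estimate in the sense of [4] if $\mathrm{Tail}(n,n^j)\to0$ for some $j$.

The function $\mathrm{Tail}(n,x)$ is non-decreasing in $n$, since any strategy can be imitated from larger counter values.

## 3 Light and Heavy Tails of VASS MDPs

**Theorem 3.** *Let $\mathcal A$ be a VASS MDP and $\mathcal F\in\{\mathcal L,\mathcal C[c]\}$. Exactly one of the following holds.*

- *($\mathcal F$ is light.) There is a continuous, non-decreasing, piecewise linear function $k:[0,\infty)\to[1,\infty)$, with finitely many pieces and rational coefficients, such that for every $\beta>0$*
$$f^{\mathcal F}_{1-\exp(-n^\beta)}(n)\in\Theta\big(n^{k(\beta)}\big).$$
- *($\mathcal F$ is heavy.) There are $C,\varepsilon>0$ such that $\mathrm{Tail}(n,x)\ge x^{-C}$ for all large $n$ and all $n\le x\le2^{\varepsilon n}$.*

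*It is decidable which case holds, and in the light case $k$ is computable.*

**Corollary 4.** *The following conditions are equivalent and decidable.*

1. *$\mathcal F$ is light.*
2. *For some $a>0$, $\mathrm{Tail}(n,x)\le\exp(-x^a)$ for all large $n$ and all $x\ge n^{1/a}$.*
3. *Every moment of $\mathcal F$ is bounded by a polynomial in $n$.*
4. *For some real $j$, $\mathrm{Tail}(n,n^j)$ is negligible.*

*If they hold, then $k(0)$ is the infimum of the exponents $j$ in (4). If they fail, then some moment is at least $2^{\Omega(n)}$, and possibly infinite.*

**Theorem 5.**

1. *Some strongly connected VASS MDP has a light counter complexity with $k(1)=8/3$.*
2. *The value problem for simple stochastic games reduces in polynomial time to deciding whether $\mathcal L$ is light. This holds even for strongly connected VASS MDPs in which $\mathcal L$ has a polynomial upper asymptotic estimate.*

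Section 4 defines a constraint system for one strongly connected component and states matching lower and upper bounds. These are proved in Sections 5 and 6. Section 7 combines the components and proves Theorem 3 and Corollary 4. Section 8 proves Theorem 5. Two technical proofs are in the appendix.

## 4 Strongly Connected Components

Fix a strongly connected component $S$ of the graph of $\mathcal A$, and let $T$ be the set of transitions with both ends in $S$. A probabilistic transition may leave $S$, so $S$ need not be an end component. The *items* of $S$ are the counters, the transitions in $T$, and the states in $S$.

### 4.1 Schemes

Take a variable $\delta_c$ for each counter and put $z_c=1+\delta_c$. We use multi-index notation $\delta^\alpha$ and $z^{\mathbf u}$, and expand negative powers of $z_c$ as power series in $\delta_c$.

A *scheme* is a family $g=(g_t)_{t\in T}$ of real polynomials in $\delta$. Put $g_t=0$ for $t\notin T$, and $g_p=\sum_{t\in\mathit{Out}(p)}g_t$ for $p\in S$. Define

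$$(\operatorname{div}g)_q=\sum_{t\in\mathit{In}(q)}z^{\mathbf u_t}g_t-g_q\qquad(q\in S),$$

$$(\operatorname{bias}g)_t=g_t-P(t)\,g_p\qquad(p\in S\text{ probabilistic},\ t\in\mathit{Out}(p)).$$

The *yield* of $g$ on a transition or state $e$ is $g[e]=g_e(0)$. Its yield on a counter $c$ is $g[c]=\sum_t g_t(0)\,\mathbf u_t(c)$.

The multi-components of [1] supported in $S$ are the non-negative constant schemes whose divergence and bias vanish at $\delta=0$.

### 4.2 The Constraint System

We consider triples $(\beta,\iota,\xi)$. Here $\beta\ge0$, and $\iota,\xi$ are non-negative real vectors indexed by items, with $\iota$ equal to zero on transitions and states.

The intended meaning is as follows. Counter $c$ starts at $N^{\iota_c}$ and reaches $N^{\xi_c}$. A transition or state $e$ is used $N^{\xi_e}$ times. All this happens with probability about $\exp(-N^\beta)$.

Write $\langle\alpha,\xi\rangle=\sum_c\alpha_c\xi_c$. The *weight* of a monomial $\delta^\alpha$ depends on where it occurs:

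| Entry | Weight of $\delta^\alpha$ |
|---|---|
| $g_t$ | $\langle\alpha,\xi\rangle+\xi_t$ |
| $(\operatorname{div}g)_q$ | $\langle\alpha,\xi\rangle$ |
| $(\operatorname{bias}g)_t$ with $t\in\mathit{Out}(p)$ | $\langle\alpha,\xi\rangle+(\xi_p+\beta)/2$ |

**Definition 6.** A scheme $g$ *has level $\lambda$* at $(\beta,\iota,\xi)$ if

- **(W)** every monomial occurring in $g$, $\operatorname{div}g$ or $\operatorname{bias}g$ has weight at least $\lambda$;
- **(S)** $g[t]\ge0$ for all $t\in T$, and $g[c]\ge0$ for all counters with $\iota_c<\lambda$.

An item $i$ is *supported* if some scheme of level $\xi_i$ has $g[i]>0$. The triple is *feasible* if $\xi\ge\iota$ and every item with $\xi_i>\iota_i$ is supported.

Intuitively, $\delta_c$ is a difference operator. It shrinks a smooth function of width $N^{\xi_c}$ by the factor $N^{\xi_c}$. Condition (W) then says that $g$ can be applied with intensity $N^\lambda$. Its three parts ensure that no transition is overused, that flow is conserved up to a constant, and that the coins deviate by at most $\sqrt{N^{\xi_p}N^\beta}$. Condition (S) allows the scheme to consume only counters that start high enough.

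The schemes of a given level form a convex cone. Both conditions become weaker when $\lambda$ decreases, or when $\beta$, $\iota$ or $\xi$ increases. Hence feasible triples are closed under coordinatewise maximum. They are also closed under multiplication by positive reals, and $(\beta,\iota,\iota)$ is always feasible.

**Example 7.** Take one probabilistic state with a fair choice between the updates $+1$ and $-1$. Let $\beta=0$ and $\iota=0$, let $\xi_c=1$, and let $\xi=2$ on the other items. The scheme $(1,1)$ has no bias, and its divergence is $z+z^{-1}-2=\delta^2/z$. So it supports the state and both transitions. The scheme $(1,0)$ has divergence $\delta$ and constant bias, so it supports the counter. The triple is therefore feasible. This reflects the fact that a fair walk doubles its value with constant probability.

**Lemma 8.** *For each item, the triples at which it is supported form a computable finite union of closed rational polyhedral cones. Hence so do the feasible triples.*

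The degree of a scheme is not bounded in advance, but a universal Gröbner basis supplies finitely many schemes that serve all weights at once. The proof is in Appendix A.1.

### 4.3 Lower and Upper Bounds

**Lemma 9.** *Let $(\beta,\iota,\xi)$ be feasible. For every $A$ there is $C$ such that the following holds for all $N\ge2$. Start in any state of $S$, with each counter $c$ at least $C(N^{\iota_c}+\log N)$. Then some strategy reaches, without terminating and with probability at least $\exp(-C(N^\beta+\log N))$, a state of $S$ with each counter $c$ at least $A(N^{\xi_c}+\log N)$.*

**Lemma 10.** *Let $(\beta,\iota,\xi)$ be feasible, with $\beta>0$ and $\iota_c>0$ for all counters. Let $J$ be a non-empty set of items and $M=\max_{i\in J}\xi_i$. Assume that*

- *(a) no feasible triple $(\beta,\iota,\xi')$ has $\xi'_i>\xi_i$ for an item $i\in J$;*
- *(b) $\xi_i\ge2M+2$ for all $i\notin J$.*

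*For every $A$ there is $B$ such that the following holds for all large $n$. Start in $S$ with each counter $c\in J$ at most $An^{\iota_c}$. Then under every strategy, with probability at least $1-\exp(-2n^\beta)$, all counters $c\in J$ stay at most $Bn^{\xi_c}$ until the run terminates or leaves $S$.*

The items outside $J$ will be those that have no polynomial bound.

## 5 Proof of the Lower Bound

We prove Lemma 9. Call a counter *growing* if $\xi_c>\iota_c$. If there is no growing counter, there is nothing to prove. So assume there is one, which implies $T\ne\emptyset$.

### 5.1 From Schemes to Flows

Let $z^{\mathbf u}$ act on functions on $\mathbb Z^d$ by $(z^{\mathbf u}f)(\mathbf v)=f(\mathbf v-\mathbf u)$. The formulas for $g_p$, $\operatorname{div}$ and $\operatorname{bias}$ then make sense for a family of functions $\mu=(\mu_t)_{t\in T}$. If $\mu_t(\mathbf v)$ is the flow along $t$ from the counter vector $\mathbf v$, then $(\operatorname{div}\mu)_q(\mathbf v)$ is the inflow minus the outflow at $(q,\mathbf v)$.

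Put $|\mathbf v|_0=\sum_{c:\,\xi_c=0}|\mathbf v(c)|$.

**Lemma 11.** *For all large $N$ there are functions $\mu_t:\mathbb Z^d\to\mathbb R_{\ge0}$ with the following properties.*

1. *On their supports, $|\mathbf v(c)|=O(N^{\xi_c}+\log N)$ for every $c$.*
2. *$\sum_{q,\mathbf v}(1+|\mathbf v|_0)\,|(\operatorname{div}\mu)_q(\mathbf v)|=O(1)$.*
3. *$\sum_{\mathbf v}(\operatorname{bias}\mu)_t(\mathbf v)^2/\mu_p(\mathbf v)=O(N^\beta)$ for all probabilistic $p\in S$ and $t\in\mathit{Out}(p)$, where $0/0=0$.*
4. *$\sum_{t,\mathbf v}\mu_t(\mathbf v)\,\mathbf u_t(c)=\Omega(N^{\xi_c})$ for every growing $c$.*

We obtain $\mu$ by applying the supporting schemes to bump functions. The bumps of lower levels vanish more slowly at the boundary, so they absorb the negative terms created at higher levels. The proof is in Appendix A.2.

### 5.2 Witness Strategy

A *biased run* follows a strategy, but draws the outcomes in probabilistic states from distributions that may differ from $P$. Its *cost* is the expected sum of the Kullback–Leibler divergences of these distributions from $P$. By the chain rule, the cost is the relative entropy of the biased law with respect to the true law under the same strategy. The data-processing inequality gives:

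$$\text{an event of probability}\ge\tfrac12\text{ in a biased run of cost }h\text{ has true probability}\ge\tfrac14e^{-2h}.\tag{1}$$

Let $\mathrm{src}$ and $\mathrm{snk}$ be the negative and positive parts of $\operatorname{div}\mu$. They have the same total mass, which is bounded by a constant $s$. A *trial at scale $N$* is the following biased run. It keeps a virtual position $(p,\mathbf v)$ in memory.

- Choose $(p,\mathbf v)$ with probability $\mathrm{src}(p,\mathbf v)/s$. With the remaining probability, end the trial at once.
- Walk to $p$ along a shortest path in $S$, forcing the outcomes. This has cost $O(1)$ and effect $O(1)$.
- At position $(p,\mathbf v)$, end the trial with probability $\mathrm{snk}(p,\mathbf v)/(\mathrm{snk}(p,\mathbf v)+\mu_p(\mathbf v))$. Otherwise take $t=(p,\mathbf u_t,q)$ with probability $\mu_t(\mathbf v)/\mu_p(\mathbf v)$, and repeat this step from $(q,\mathbf v+\mathbf u_t)$.

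At every position, $\mathrm{snk}$ plus the outflow equals $\mathrm{src}$ plus the inflow. By induction on the number of steps, the expected number of visits to $(p,\mathbf v)$ is thus at most $(\mathrm{snk}(p,\mathbf v)+\mu_p(\mathbf v))/s$. So the trial ends almost surely. It ends at $(p,\mathbf v)$ with probability at most $\mathrm{snk}(p,\mathbf v)/s$, and equality holds because the total masses agree. The expected displacement of the virtual position is therefore

$$\frac1s\sum_{q,\mathbf v}(\operatorname{div}\mu)_q(\mathbf v)\,\mathbf v=\frac1s\sum_{t,\mathbf v}\mu_t(\mathbf v)\,\mathbf u_t .$$

The four parts of Lemma 11 now give the following, from every starting state.

- **(T1)** Throughout the trial, each counter $c$ stays within $O(N^{\xi_c}+\log N)$ of its starting value.
- **(T2)** If $\xi_c=0$, the net change of $c$ has expected absolute value $O(1)$.
- **(T3)** The cost is $O(N^\beta)$, because the Kullback–Leibler divergence is at most the $\chi^2$-divergence.
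- **(T4)** Each growing counter $c$ has expected net change $\Omega(N^{\xi_c})$.

### 5.3 Analysis of the Strategy

Measure each growing counter $c$ in units of $N^{\xi_c}$. By (T1) and (T4), there are constants $a,b>0$ such that a trial moves it by at most $b$ and has conditional mean effect at least $2a$. By Azuma's inequality, the total effect of $m$ trials is below $am-B$ with probability at most

$$\exp\Big(-\frac{(am+B)^2}{8b^2m}\Big)\le\exp\Big(-\frac{a^2m}{8b^2}-\frac{aB}{4b^2}\Big).$$

Choose $B$ so that the sum of these bounds, over all $m\ge1$ and all growing counters, is at most $1/4$. Put $B'=B+b$. Choose $R$ with $aR-B\ge2^{\xi_c}B'$ for all $c$. A *round* consists of $R$ trials. By (T2) and Markov's inequality, both of the following hold with biased probability at least $1/2$:

- every growing counter that starts at $B'N^{\xi_c}$ or more stays non-negative and ends at $B'(2N)^{\xi_c}$ or more;
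- every counter with $\xi_c=0$ has net change $O(1)$.

By (T3) and (1), a round has these properties and obeys (T1) with true probability at least $\exp(-O(N^\beta))$.

Now let $N$ be as in Lemma 9. Run rounds at the scales $N_0,2N_0,4N_0,\dots$ until the scale exceeds $A'N$, where $N_0$ and $A'$ are large constants. All rounds succeed with probability at least $\exp(-O(N^\beta+\log N))$. In that event:

- A growing counter needs only a constant initial value. For large $A'$, it ends above $A(N^{\xi_c}+\log N)$.
- A counter with $\xi_c=\iota_c>0$ moves by $O(N^{\iota_c})$ in total, by (T1) and a geometric sum.
- A counter with $\xi_c=0$ changes by $O(1)$ per round and by $O(\log N)$ inside a round. So it always stays within $O(\log N)$ of its initial value.

A sufficiently large $C$ covers these losses and the required final values. This proves Lemma 9. ∎

## 6 Proof of the Upper Bound

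We prove Lemma 10 in three steps. We first choose caps slightly above $n^{\xi_i}$ at which no item of $J$ is supported. We then turn the runs that exceed a cap into a scheme. Finally, we extract from it a scheme that supports an item, which is a contradiction.

### 6.1 Choosing the Caps

We claim that there is a vector $\kappa$, positive on $J$ and zero elsewhere, such that

$$\text{for all small }\varepsilon>0,\text{ no item of }J\text{ is supported at }(\beta,\iota,\xi+\varepsilon\kappa).\tag{2}$$

Consider the simplex of vectors $y\in\mathbb R^J_{\ge0}$ with $\sum_iy_i=\varepsilon_0$, where $\varepsilon_0>0$. For $i\in J$, let $O_i$ consist of those $y$ for which $y_i=0$ or $i$ is supported at $(\beta,\iota,\xi+y)$. These sets are closed by Lemma 8.

A common point $y$ of all $O_i$ would make $(\beta,\iota,\xi+y)$ feasible, because an item whose coordinate is unchanged keeps its support. This contradicts (a). By the covering form of Sperner's lemma, closed sets that cover a simplex, with $O_i$ containing the facet $y_i=0$, do have a common point. (Otherwise the normalised distances to the $O_i$ would map the simplex continuously to its boundary and each face to itself.) Hence some point $\kappa$ of the simplex lies in no $O_i$.

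By Lemma 8, each of the sets $\{y\ge0: i\text{ is supported at }(\beta,\iota,\xi+y)\}$ coincides with a cone near $0$. So for small $\varepsilon_0$, the point $\kappa$ satisfies (2).

Let $K$ be a large constant, to be fixed below. Put

$$\varepsilon=\frac{\log K}{\log n},\qquad \xi^*=\xi+\varepsilon\kappa,\qquad X_i=n^{\xi^*_i}=K^{\kappa_i}n^{\xi_i}\quad(i\in J).$$

We call $X_i$ the *cap* of $i$. It limits the value of a counter, the number of uses of a transition, or the number of steps taken from a state. For large $K$, each counter $c\in J$ starts below $X_c/2$. In the rest of this section, hidden constants are independent of both $K$ and $n$.

### 6.2 From a Rare Event to a Scheme

Suppose that, with probability greater than $\exp(-2n^\beta)$, some cap is exceeded before the run terminates or leaves $S$. Stop the run when this first happens. For large $n$, there are an item $i\in J$ and a finite time horizon such that the event

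$$E=\{\text{the run is stopped within the horizon, with }i\text{ above its cap}\}$$

has probability at least $\exp(-3n^\beta)$. On $E$, every item $j\in J$ stays at most $2X_j$.

Let $Q$ be the law of the stopped run conditioned on $E$. Denote its configurations by $p_l\mathbf v_l$ and its transitions by $t_l$. Define the scheme

$$h_t=\mathbb E_Q\sum_{l:\,t_l=t}z^{\mathbf v_l}.$$

Its yields are expected numbers of uses and expected counter changes. Hence

$$h[t]\ge0\ \ (t\in T),\qquad h[i]\ge X_i/2,\qquad h[c]\ge-An^{\iota_c}\ \ (c\in J).\tag{3}$$

Call a coefficient of a scheme, of its divergence or of its bias *relevant* if the corresponding monomial has weight less than $M+1$ at $(\beta,\iota,\xi)$. There are finitely many relevant coefficients, since all $\xi_c$ are positive. By (b), their weights involve only items of $J$. We show that

$$\text{a relevant coefficient for }h\text{ with weight }w\text{ at }(\beta,\iota,\xi^*)\text{ has absolute value }O(n^{w}).\tag{4}$$

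For the exponents $\alpha$ concerned, the coefficient of $\delta^\alpha$ in $z^{\mathbf v_l}$ is $\prod_c\binom{\mathbf v_l(c)}{\alpha_c}=O(n^{\langle\alpha,\xi^*\rangle})$. This gives (4) for $h_t$, because $t$ is used at most $2X_t$ times. It also gives (4) for $\operatorname{div}h$, because the sum telescopes to the contributions of the last and the first configuration.

For the bias, let $Q_l$ be the distribution of $t_l$ under $Q$, given the history. Then

$$(\operatorname{bias}h)_t=\mathbb E_Q\sum_{l:\,p_l=p}\big(Q_l(t)-P(t)\big)z^{\mathbf v_l},$$

where the sum is over the steps taken from $p$. The relative entropy of $Q$ with respect to the true law is $\log(1/\mathbb P[E])\le3n^\beta$. The chain rule and Pinsker's inequality give $\mathbb E_Q\sum_{l:\,p_l=p}(Q_l(t)-P(t))^2\le3n^\beta$. By Cauchy–Schwarz, for $p\in J$,

$$\mathbb E_Q\sum_{l:\,p_l=p}|Q_l(t)-P(t)|\le\sqrt{6X_pn^\beta}=O\big(n^{(\xi^*_p+\beta)/2}\big).$$

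This completes the proof of (4).

### 6.3 Extracting a Supporting Scheme

Let $\Pi(g)$ list the relevant coefficients and all yields of a scheme $g$. The image of the linear map $\Pi$ is a fixed finite-dimensional space. Its intersection with each closed orthant is a finitely generated cone. Fix a finite set of schemes whose images include generators of all these cones.

Then $\Pi(h)$ is a sum of terms $a_g\Pi(g)$, with $g$ from this set and $a_g>0$, that all lie in one orthant. In particular, the terms do not cancel in any coordinate. By (3), one term has $g[i]>0$ and $a_g=\Omega(X_i)$. Wherever $\Pi(g)$ is non-zero, the entry of $\Pi(h)$ has the same sign and absolute value $\Omega(X_i)$.

It follows that $g[t]\ge0$ for all $t$. Moreover, by (3) and (4),

$$n^{\,w-\xi^*_i}=\Omega(1)\tag{5}$$

in two situations: when $w$ is the weight at $(\beta,\iota,\xi^*)$ of a non-zero relevant coefficient for $g$, and when $w=\iota_c$ for a counter $c\in J$ with $g[c]<0$.

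In both situations $w-\xi^*_i=a+b\varepsilon$, where $(a,b)$ comes from a finite set independent of $K$ and $n$. So (5) reads $n^aK^b=\Omega(1)$. Fix $K$ so large that this excludes the pairs with $a=0$ and $b<0$. For large $n$ it also excludes $a<0$. The remaining pairs satisfy $a+b\varepsilon\ge0$ for large $n$. Thus $w\ge\xi^*_i$.

Coefficients that are not relevant have weight at least $M+1$, which exceeds $\xi^*_i$ for large $n$. So $g$ has level $\xi^*_i$ at $(\beta,\iota,\xi^*)$, except that (S) may fail for counters $c\notin J$ with $\iota_c<\xi^*_i$.

Each such counter has $\xi_c>\iota_c$ by (b), so it is supported by a scheme of level at least $2M+2$. That scheme has positive yield on $c$ and non-negative yield on all items of $J$. Adding large multiples of these schemes to $g$ restores (S), and preserves (W) and $g[i]>0$. Hence $i$ is supported at $(\beta,\iota,\xi^*)$, contradicting (2). Lemma 10 follows, with $B=\max_{j\in J}K^{\kappa_j}$. ∎

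## 7 General VASS MDPs

**Proof of Theorem 3.** It suffices to treat $\mathcal F=\mathcal C[c]$. Indeed, a fresh counter incremented by every transition has complexity $n+\mathcal L-1$, and $\mathcal L=\Omega(n)$ on every run.

Consider a path $S_1,\dots,S_r$ in the acyclic graph of strongly connected components, and let $\nu,\beta\ge0$. A *$(\nu,\beta)$-plan* on this path is a sequence of triples $(\beta,\iota^j,\xi^j)$, feasible in $S_j$, such that on the counters $\iota^1=\vec\nu$ and $\iota^{j+1}=\xi^j$. Plans on one path are closed under coordinatewise maximum. There is always the trivial plan, with $\xi^j=\iota^j$ for all $j$.

Let $\mathcal K$ be the set of all $(\nu,\beta,\xi^r_c)$, over all paths and plans. By Lemma 8, it is a computable finite union of closed rational polyhedral cones.

*Lower bound.* Apply Lemma 9 in each component of a plan, choosing the constants from the last component backwards. Moving to the next component succeeds with constant probability and has constant effect. So for every $(\nu,\beta,y)\in\mathcal K$ there is $C$ such that, for $N\ge2$,

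$$n\ge C(N^\nu+\log N)\quad\Longrightarrow\quad\mathrm{Tail}(n,N^y)\ge\exp\big(-C(N^\beta+\log N)\big).\tag{6}$$

If $(0,0,1)\in\mathcal K$, then (6) with $N=x$ shows that $\mathcal F$ is heavy.

*The function $k$.* Suppose from now on that $(0,0,1)\notin\mathcal K$. Then none of the cones is unbounded in the third coordinate when the first two are fixed. Hence

$$k(\beta)=\max\{y:(1,\beta,y)\in\mathcal K\}$$

is finite and at least $1$. It is computable and piecewise linear, with finitely many pieces and rational coefficients.

Taking the maximum with a trivial plan shows that the attainable $y$ cannot decrease when $\nu$ or $\beta$ increases. Together with scaling, this gives

$$k(\beta)\le k(\beta')\le(\beta'/\beta)\,k(\beta)\qquad(0<\beta\le\beta').$$

So $k$ is continuous on $(0,\infty)$. It is continuous at $0$ because it is non-decreasing and $\mathcal K$ is closed.

Fix $\beta>0$. Apply (6) to $(1,\beta,k(\beta))$, with $N$ a small constant multiple of $n$. The resulting probability exceeds $\exp(-n^\beta)$ for large $n$. Hence the failure time is $\Omega(n^{k(\beta)})$.

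*Upper bound.* Fix a path. Let $J_j$ be the set of items $i$ of $S_j$ for which $\xi^j_i$ is bounded over all $(1,\beta)$-plans on this path. Then $c\in J_j$, and every counter in $J_{j+1}$ also belongs to $J_j$.

The plans form a finite union of closed polyhedra, so the finite suprema are attained. By taking maxima, we obtain one plan that attains all of them and is as large as we wish on the other items. Its triples satisfy assumption (b) of Lemma 10. They also satisfy (a), since any competing triple in $S_j$ extends trivially to a plan.

Apply Lemma 10 in $S_1,\dots,S_r$ in turn. The conclusion in one component supplies the initial bounds for the next. There are finitely many paths. So, except with probability $O(\exp(-2n^\beta))$, the counter $c$ stays $O(n^{k(\beta)})$. Thus $\mathcal F$ is light.

The two cases exclude each other, as one sees by taking $\beta=1$ and $x=n^{k(1)+1}$. To decide between them, test whether $(0,0,1)\in\mathcal K$. ∎

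**Proof of Corollary 4.** Suppose $\mathcal F$ is light, and put $a=1/(k(1)+1)$. For large $n$ and $x\ge n^{1/a}$, let $m=\lceil x^a\rceil\ge n$. Theorem 3 with $\beta=1$ gives

$$\mathrm{Tail}(n,x)\le\mathrm{Tail}(m,x)\le e^{-m}.$$

This is condition (2). It implies (3) by integration, and (4) with $j=1/a$.

Suppose $\mathcal F$ is heavy. Then $\mathrm{Tail}(n,n^j)\ge n^{-Cj}$ for every $j\ge1$ and all large $n$, so (4) fails. The $m$-th moment is at least $2^{\varepsilon n(m-C)}$, so (3) fails as well.

Finally, consider the light case. If $j<k(0)$, then (6) with $(\nu,\beta)=(1,0)$ gives $\mathrm{Tail}(n,n^j)\ge n^{-O(1)}$. If $j>k(0)$, then $j>k(\beta)$ for some $\beta>0$, so $\mathrm{Tail}(n,n^j)$ is negligible. ∎

## 8 Fractional Degrees and Stochastic Games

### 8.1 Register Systems

We build strongly connected VASS MDPs around a non-deterministic state called the *hub*. There is a counter $w$ that is never incremented. Each *register* $i$ has two counters $c_i,c_i'$, and its *value* is $V_i=c_i+c_i'$.

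A *multiplier* from a counter $y$ to a counter $y'$ through register $i$ is a cycle from the hub through two new non-deterministic states. Entering it decrements $y$. The first state has a self-loop that moves a unit from $c_i$ to $c_i'$ and increments $y'$. The second has a self-loop that moves a unit back. So the multiplier exchanges one unit of $y$ for at most $V_i$ units of $y'$, and it preserves $V_i$.

A *chain* is a sequence of multipliers that starts at $w$ and passes through fresh counters. It exchanges one unit of $w$ for at most $\prod_iV_i^{\alpha_i}$ units of its last counter, where $\alpha_i$ counts its multipliers through register $i$.

A register may have a *coin*. This is a transition from the hub that consumes fuel and enters a probabilistic state. That state adds $\pm1$ to $c_i$ with equal probability and returns to the hub. Fuel is supplied in one of three ways, each described by a function $F_i$:

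- one chain, whose last counter the coin decrements: $F_i(\gamma)=\alpha\cdot\gamma$;
- two chains with the same last counter: $F_i(\gamma)=\max(\alpha\cdot\gamma,\alpha'\cdot\gamma)$;
- two chains with different last counters, both decremented: $F_i(\gamma)=\min(\alpha\cdot\gamma,\alpha'\cdot\gamma)$.

While all values are polynomially bounded, so is the number of steps. Each $V_i$ is a martingale that is bounded below until termination, so it exceeds $n^2$ with probability $O(1/n)$. Hence $\mathcal L$ always has a polynomial upper asymptotic estimate.

**Lemma 12.** *Let $\gamma$ be a non-negative vector indexed by the registers.*

1. *Let $\beta>0$. Suppose that $\gamma_i>1$ for all $i$, and $2\gamma_i>1+\beta+F_i(\gamma)$ for all registers with a coin. Then for large $n$, under every strategy, with probability at least $1-\exp(-n^\beta)$, all $V_i$ stay at most $n^{\gamma_i}$ until termination.*
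2. *Let $\nu,\beta\ge0$. Suppose that $\gamma_i\le\nu$ for all registers without a coin, and that $\beta\le\gamma_i$ and $2\gamma_i\le\nu+\beta+F_i(\gamma)$ for the others. Then there is $C$ such that, for $N\ge2$ and $n\ge C(N^\nu+\log N)$, some strategy achieves $c_i\ge N^{\gamma_i}$ for all $i$ with probability at least $\exp(-C(N^\beta+\log N))$.*

*Proof.* (1) Until some value exceeds its bound, coin $i$ is flipped $O(n^{1+F_i(\gamma)})$ times. By the maximal form of Azuma's inequality, these flips push $V_i$ above $n^{\gamma_i}$ with probability at most $\exp(-\Omega(n^{2\gamma_i-1-F_i(\gamma)}))$.

(2) Suppose the run is in the hub with $c_i\ge N^{\gamma_i}$ for all $i$. Spending $O(N^\nu)$ units of $w$ buys any desired constant multiple of $N^{2\gamma_i-\beta}$ flips of coin $i$. Put $h=\lfloor N^{\gamma_i-\beta}\rfloor$. With probability at least $3/8$, a fair walk reaches $+h$ before $-h$ and within $4h^2$ steps. A sequence of $O(N^\beta)$ such successes raises $c_i$ to $(2N)^{\gamma_i}$. So the scale doubles with probability at least $\exp(-O(N^\beta))$. Iterating from scale $1$ gives the claim. ∎

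The abstractions in Example 1 have one register, with $F(\gamma)=j\gamma$. For $j=1$, Lemma 12 gives $k(\beta)=1+\beta$ for its counter. For $j=2$, part (2) applies with $\nu=\beta=0$ and $\gamma=1$, so the counter is heavy.

### 8.2 Proof of Theorem 5

(1) Take registers $0,1,2$. Register $0$ has no coin, $F_1(\gamma)=\gamma_0+\gamma_2$, and $F_2(\gamma)=\gamma_1$. Let $\beta=1$. Lemma 12(2) applies with $\nu=1$ and $\gamma=(1,\frac83,\frac73)$. Lemma 12(1) applies to $(1+\varepsilon,\frac83+2\varepsilon,\frac73+2\varepsilon)$ for every $\varepsilon>0$. So $\mathcal C[c_1]$ is light, and $k(1)=8/3$.

(2) A simple stochastic game has max, min and average nodes, each with two successors, and two sinks $\bot,\top$ with payoffs $0,1$. The value problem asks whether a node $s$ has value $\mathrm{val}(s)>1/2$. It reduces in polynomial time to games in which a sink is reached almost surely under all strategies [10]. Exchanging the players and the sinks turns the question into whether $\mathrm{val}(s)<1/2$.

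Create a register for each node. For a node $i$ with successors $j,l$, put

$$F_i(\gamma)=\max(2\gamma_j,2\gamma_l),\qquad\min(2\gamma_j,2\gamma_l),\qquad\text{or}\qquad\gamma_j+\gamma_l,$$

according to its type. The register $\bot$ has no coin, and $F_\top(\gamma)=4\gamma_s$. The resulting VASS MDP has polynomial size.

Suppose $\mathrm{val}(s)\ge1/2$. Then $\gamma=\mathrm{val}$ satisfies Lemma 12(2) with $\nu=\beta=0$. So $c_\top$ reaches any fixed power of $n$ with non-negligible probability. This takes at least $c_\top-n$ steps, so $\mathcal L$ is heavy by Corollary 4.

Suppose $\mathrm{val}(s)<1/2$. Let $h_i$ be the largest expected number of nodes visited from $i$ when the players cooperate. It is finite, and equals $1$ at the sinks. Put $\gamma_i=A\,\mathrm{val}(i)+2h_i$. The optimality equations for $\mathrm{val}$ and $h$ give $2\gamma_i\ge4+F_i(\gamma)$ at all inner nodes. For large $A$ we also have

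$$2\gamma_\top=2A+4>2+4A\,\mathrm{val}(s)+8h_s=2+F_\top(\gamma).$$

By Lemma 12(1) with $\beta=1$, all values, and hence $\mathcal L$, are polynomially bounded with probability at least $1-e^{-n}$. So $\mathcal L$ is light. ∎

## 9 Conclusion

The termination and counter complexities of every VASS MDP are either light or heavy, and the distinction is decidable. In the light case, the failure time at each confidence $1-e^{-n^\beta}$ is determined up to a constant factor by a computable exponent. Lightness is equivalent to polynomiality of all moments.

Two questions remain. The first is the exact complexity of deciding lightness; in particular, we do not know whether the strongly connected case reduces back to simple stochastic games. The second concerns the heavy case. There the low moments can still be polynomial, and our method does not identify the first one that is not.

## A Full Proofs

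Fix a non-negative integer vector $\mathbf w$ with $\mathbf w+\mathbf u_t\ge0$ for all $t$. Then $z^{\mathbf w}\operatorname{div}g$ is a vector of polynomials. Multiplication by a power series cannot lower the least weight of a monomial, and $z^{\mathbf w}$ is an invertible power series. So we may replace $\operatorname{div}g$ by $z^{\mathbf w}\operatorname{div}g$ in condition (W).

### A.1 Proof of Lemma 8

**Claim.** There is a computable finite set $\mathcal G$ of schemes with rational coefficients and the following property. For every triple and every $\lambda$, if $g$ satisfies (W), then $g(0)$ is a linear combination of the vectors $g'(0)$ for those $g'\in\mathcal G$ that satisfy (W).

We use the fact that a homogeneous polynomial ideal over $\mathbb Q$ has only finitely many reduced Gröbner bases, and that they can be computed [16, Chapters 1 and 3].

Introduce a variable $y_e$ for each entry $e$ of the list $(g,\ z^{\mathbf w}\operatorname{div}g,\ \operatorname{bias}g)$. Let $\Phi(g)$ be the sum of these entries, each multiplied by its variable. The map $\Phi$ is injective and linear over the polynomials in $\delta$.

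Let $\mathfrak a\subseteq\mathbb Q[\delta,y]$ be the ideal generated by the images of the unit vectors under $\Phi$. It is graded by the degree in $y$. Its part of degree $0$ is zero, and its part of degree $1$ is the image of $\Phi$.

Homogenise $\mathfrak a$ with respect to total degree, using a new variable $\theta$. Let $\mathcal U$ be the union of the reduced Gröbner bases of the resulting ideal. The elements of $\mathcal U$ are homogeneous both in total degree and in $y$-degree. After setting $\theta=1$, each element of $y$-degree $1$ has the form $\Phi(g')$. Let $\mathcal G$ be the set of these $g'$.

Now fix a triple and $\lambda$. Assign values to the variables: $\xi_c$ to $\delta_c$; zero to $\theta$; and to $y_e$, the weight of the constant monomial in entry $e$, minus $\lambda$. Extend values additively to monomials. Then $g$ satisfies (W) if and only if all monomials of $\Phi(g)$ have non-negative value.

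Order monomials first by total degree. For equal degree, let the monomial of smaller value be the larger one, and break the remaining ties lexicographically. This is a term order, so $\mathcal U$ contains a Gröbner basis for it. That basis remains a Gröbner basis over $\mathbb R$.

Let $g$ satisfy (W). The division algorithm writes the homogenisation of $\Phi(g)$ as

$$\sum_l a_l\,\delta^{\alpha_l}\theta^{b_l}u_l,\qquad u_l\in\mathcal U\text{ of }y\text{-degree }1.$$

Each summand has the same total degree as this homogenisation, and a leading monomial that is not larger. So all monomials of each summand have non-negative value.

Setting $\theta=1$ gives $g=\sum_la_l\delta^{\alpha_l}g_l'$ with $g_l'\in\mathcal G$. At $\delta=0$ only the terms with $\alpha_l=0$ remain, and for those terms $g_l'$ satisfies (W). This proves the claim.

Yields depend only on $g(0)$, and (W) is preserved by linear combinations. Hence $i$ is supported if and only if there are a subset $\mathcal G'\subseteq\mathcal G$ and a set $Z$ of counters such that:

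- every member of $\mathcal G'$ satisfies (W) for $\lambda=\xi_i$, and $\iota_c\ge\xi_i$ for all $c\in Z$;
- some linear combination of $\mathcal G'$ has positive yield on $i$, and non-negative yield on all transitions and all counters outside $Z$.

The first condition is a finite system of non-strict homogeneous rational linear inequalities in $(\beta,\iota,\xi)$. The second does not involve the triple and is decided by linear programming. ∎

### A.2 Proof of Lemma 11

**Levels.** Let $0=\lambda_0<\lambda_1<\dots<\lambda_L$ list zero and all positive numbers of the form $\xi_i-\langle\alpha,\xi\rangle$. There are finitely many of them.

Fix a supporting scheme for each item with $\xi_i>\iota_i$. For $j\ge1$, let $g^j$ be the sum of these schemes over the items with $\xi_i\ge\lambda_j$. Then $g^j$ has level $\lambda_j$. Let $g^0_t=1$ for all $t\in T$; this scheme has level $0$. For every transition or state $e$,

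$$g^j[e]\ge0,\quad\text{with strict inequality if }\xi_e\ge\lambda_j.\tag{7}$$

**Bumps.** Let $r\ge1$ bound the degrees of all entries of all $g^j$ and $z^{\mathbf w}\operatorname{div}g^j$. Fix an integer $m>(L+1)r$ such that $m\xi_c\ge\lambda_L$ whenever $\xi_c>0$. Let $K\ge1$ be a constant to be chosen below, and put $X_c=KN^{\xi_c}$. With $x_+=\max(x,0)$, define

$$\Psi_j(\mathbf v)=\prod_{c:\,\xi_c>0}\frac1{X_c}\Big(1-\frac{\mathbf v(c)^2}{X_c^2}\Big)_+^{\,m+jr}\ \prod_{c:\,\xi_c=0}e^{-|\mathbf v(c)|/K}.$$

Then $\Psi_0\ge\Psi_1\ge\dots\ge\Psi_L$. For fixed $K$, we have $\sum_{\mathbf v}\Psi_j(\mathbf v)=\Theta(1)$ as $N\to\infty$.

Let $\Lambda$ be the box given by $|\mathbf v(c)|\le X_c-1$ when $\xi_c>0$, and by $|\mathbf v(c)|\le2K\lambda_L\log N$ when $\xi_c=0$.

**Differences.** Let $1\le a\le r$. Below, $C_1$ and $C_2$ are independent of $K$ and $N$.

First consider a factor $(1-v^2/X^2)_+^b$ with $m\le b\le m+Lr$. Its $a$-th difference at $v$ is bounded by the largest absolute value of its $a$-th derivative within distance $a$ of $v$. On that interval, $1-v^2/X^2$ varies by $O(1/X)$. If $|v|\le X-1$, then $1-v^2/X^2\ge1/X$. So for such $v$, the difference has absolute value at most

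$$C_1X^{-a}(1-v^2/X^2)^{b-a}.$$

For $|v|>X-1$, it is $O(X^{-m})$ at $O(1)$ points and zero elsewhere.

Second, the $a$-th difference of $e^{-|v|/K}$ has absolute value at most $(C_1/K)\,e^{-|v|/K}$.

Multiplying these estimates gives, on $\Lambda$, for $j\ge1$ and $\alpha\ne0$ of degree at most $r$,

$$|\delta^\alpha\Psi_j|\le\begin{cases}(C_2/K)\,\Psi_j&\text{if }\langle\alpha,\xi\rangle=0,\\ (C_2/K)\,N^{-\langle\alpha,\xi\rangle}\,\Psi_{j-1}&\text{if }\langle\alpha,\xi\rangle>0.\end{cases}\tag{8}$$

Put $\|f\|=\sum_{\mathbf v}(1+|\mathbf v|_0)\,|f(\mathbf v)|$. For fixed $K$, all $j$, and all $\alpha$ of degree at most $r$, the same estimates give

$$\|\delta^\alpha\Psi_j\|=O\big(N^{-\langle\alpha,\xi\rangle}\big),\qquad\big\|\mathbf 1_{\mathbb Z^d\setminus\Lambda}\,\delta^\alpha\Psi_j\big\|=O\big(N^{-\lambda_L}\big).\tag{9}$$

The second bound uses $m\xi_c\ge\lambda_L$ in the coordinates with $\xi_c>0$, and exponential decay in the others.

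**The flow.** Define

$$\tilde\mu_t=\sum_{j=0}^LN^{\lambda_j}\,g^j_t\Psi_j,\qquad\mu_t=\mathbf 1_\Lambda\,\tilde\mu_t,$$

where $g^j_t$ acts as a difference operator. By (9), $\|\tilde\mu_t-\mu_t\|=O(1)$.

We first show that $\mu_t$ is non-negative. Suppose $\delta^\alpha$, with $\alpha\ne0$, occurs in $g^j_t$. Then $j\ge1$. Let $j'$ be the index with

$$\lambda_{j'}=\max\big(0,\ \lambda_j-\langle\alpha,\xi\rangle\big).$$

By (W), $\lambda_{j'}\le\xi_t$, so $g^{j'}[t]>0$ by (7). If $\langle\alpha,\xi\rangle=0$ then $j'=j$, and otherwise $j'\le j-1$. In both cases (8) gives

$$N^{\lambda_j}|\delta^\alpha\Psi_j|\le(C_2/K)\,N^{\lambda_{j'}}\Psi_{j'}\quad\text{on }\Lambda.$$

There are finitely many such terms. So we can fix $K$ large enough that, on $\Lambda$,

$$\mu_t\ \ge\ \tfrac12\sum_jN^{\lambda_j}g^j[t]\,\Psi_j\ >\ 0.\tag{10}$$

It remains to check the four properties.

*Property 1* holds by the definition of $\Lambda$.

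*Property 2.* By (W), each entry of $\operatorname{div}g^j$ is a fixed linear combination of operators $z^{-\mathbf w}\delta^\alpha$ with $\langle\alpha,\xi\rangle\ge\lambda_j$. So (9) gives $\|(\operatorname{div}\tilde\mu)_q\|=O(1)$. Passing from $\tilde\mu$ to $\mu$ changes this by $O(1)$.

*Property 3.* Outside $\Lambda$, both $\mu$ and its bias vanish. On $\Lambda$, condition (W) and estimate (8) give

$$|(\operatorname{bias}\mu)_t|=O\big(N^{(\xi_p+\beta)/2}\big)\,\Psi_0.$$

Since $\xi_p$ is one of the $\lambda_j$, (7) and (10) give $\mu_p=\Omega(N^{\xi_p})\,\Psi_L$ on $\Lambda$. The sum in question is therefore $O(N^\beta)\sum_{\mathbf v\in\Lambda}\Psi_0(\mathbf v)^2/\Psi_L(\mathbf v)$. The last sum is $O(1)$, because $m\ge Lr$.

*Property 4.* A difference of a summable function sums to zero. Hence

$$\sum_{t,\mathbf v}\mu_t(\mathbf v)\,\mathbf u_t(c)=\sum_jN^{\lambda_j}g^j[c]\sum_{\mathbf v}\Psi_j(\mathbf v)+O(1).$$

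Let $c$ be growing. By (S), all terms with $\lambda_j>\iota_c$ are non-negative. The term with $\lambda_j=\xi_c$ is $\Omega(N^{\xi_c})$, since $g^j$ includes the scheme that supports $c$. The remaining terms are $O(N^{\iota_c})$, and $\iota_c<\xi_c$. ∎
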